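\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\fh}{\hat f}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{On a Fixed Regression Curriculum, Gradient Descent with the Right Features Is within a Constant Factor of Untied Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks whose meta-learned feedback is untied from their feedforward weights have been reported to beat gradient descent at continual learning. We ask how large this advantage can be when the gradient learner is given the best possible features. We study scalar regression with squared error measured at the end of a lifetime. Suppose that distinct inputs arrive in an arbitrary order, known when the features are chosen, and that the learner is tested on those inputs. For every $d$-dimensional linear space of tasks, there are $2d+1$ features on which one pass of constant-step gradient descent on a linear readout is exactly unbiased and has at most $9$ times the risk of least squares. For any centered task prior of finite variance, suitable features bring gradient descent within a factor $38$ of the best linear estimator, and hence of every learning algorithm if the prior and noise are Gaussian. This factor cannot be lowered below $3/2$. For random inputs within a known sequence of sub-tasks we obtain a logarithmic factor, assuming bounded kurtosis, a fixed signal-to-noise ratio and sub-tasks that are not too short. In contrast, if the starting point of the curriculum is hidden, untied feedback has an unbounded advantage over stable gradient descent on any linear readout, already for noiseless sine waves.
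\end{abstract}

\section{Introduction}

Lindsey and Litwin-Kumar \cite{flp} meta-trained networks that learn through feedback and local plasticity (FLP), with feedback weights chosen independently of the feedforward weights. On shuffled regression data these networks matched a meta-learned gradient-based baseline. When the sub-tasks came in a fixed sequence they did far better, with a mean squared error of $0.0016$ against $0.069$. The authors traced the difference to reduced interference between updates, and proposed that untied feedback can overcome limitations of gradient descent.

There is a structural reason to expect this. Gradient descent is reciprocal: to first order, an error at $x$ moves the prediction at $x'$ exactly as much as the same error at $x'$ moves the prediction at $x$. If an early example helps with a late one, the late one disturbs the early one. Untied feedback is free of this constraint.

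The obvious choices of features do suffer from it. Consider estimating a constant from $N$ labels with noise variance $\sigma^2$, where averaging has risk $\sigma^2/N$. Giving each example its own feature prevents interference, but it also prevents averaging, and the risk is $\sigma^2$. With one shared feature and a constant learning rate, the estimate is unbiased only if each label overwrites the last, and the risk is again $\sigma^2$.

A meta-learner is not limited to obvious features. We therefore ask: \emph{once the features are optimized too, how much can untied feedback gain?} For regression on a fixed, known sequence of distinct inputs, we show that the gain of a linear feedback rule is at most a universal constant. The constant does not depend on the number of examples, their order, the dimension or conditioning of the tasks, or the noise level. In the example above, three features give an unbiased estimate with risk at most $9\sigma^2/N$. We also show that no such bound holds when the place at which the sequence starts is unknown.

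\section{Related Work}

Feedback alignment \cite{lillicrap,nokland} established that networks can learn without weight symmetry. Such rules can be described by effective kernels that need not be symmetric \cite{bordelon}, and meta-learned rules have been observed to differ from gradient descent \cite{flp,sandler}. On the gradient side, Javed and White \cite{oml} meta-learn features on which online updates forget little. Sun et al.\ \cite{mepo} support a related method with a small-step bound for two tasks. We know of no earlier bound on the gap between the best learners of the two kinds.

The universality theorems of \cite{finn,abbe,flp} show that large nonlinear networks can emulate very general learning algorithms. They use plastic weights as storage and decode the contents with a nonlinear circuit. Our gradient learners have no decoder. Their prediction is linear in the weights being trained, so reciprocity holds exactly.

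The theory of continual linear regression mostly takes the features as given. Sequential fitting can forget catastrophically under bad orderings \cite{evron22}, while random orderings \cite{evron25}, regularization \cite{li,karpel} and overparameterization \cite{goldfarb} help in various models. Closest to our question is the work of Zhao et al.\ \cite{zhao}. They show that continual ridge regression can be worse than a matrix-regularized method by an unbounded factor, and that the latter attains the rate of joint training. It uses a regularization or learning-rate matrix that changes with every task. The Kalman filter \cite{kalman} and its relatives in continual learning \cite{orfit} likewise turn the update away from the gradient as data accumulate. In our terms these are untied learners. A single fixed preconditioner is known to make averaged stochastic gradient descent comparable to ridge regression on i.i.d.\ data \cite{su}. We reach the rate of joint training for every known order, with a fixed learning rate and no averaging.

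Several of our tools are classical. These are the triangular description of one pass through the data \cite{bjorck}, the energy-conserving form of the least-mean-squares update \cite{sayed}, telescoping log-determinants \cite{lai}, and fourth-moment covariance recursions \cite{bach}. Our key lemma compares the symmetric and antisymmetric parts of a triangular matrix, a theme of the theory of Volterra operators \cite{gohberg}.

\section{Contributions}

First, we show that on a fixed curriculum of distinct inputs, $2d+1$ features let ordinary gradient descent learn a $d$-dimensional space of tasks with no bias and with variance of optimal order. For general priors this places the worst-case cost of tying the feedback between $3/2$ and $38$. Second, we treat ordered sub-tasks with random inputs, as in the protocol of \cite{oml,flp}. Under conditions on moments and sub-task length, we lose only a logarithmic factor at a fixed signal-to-noise ratio. Third, we give a sine-wave problem with a hidden starting point on which untied feedback beats every stable linear-readout gradient learner by an unbounded factor.

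\section{Method}

A task is a function $f:\X\to\R$. During a lifetime the learner receives inputs $x_1,\dots,x_N$, chosen independently of $f$, with labels $y_t=f(x_t)+\xi_t$. The noise terms have mean zero and variance $\sigma^2$, and are independent of each other and of everything else. The risk of the final predictor is
\[
\Risk=\E\,(\fh_N(x)-f(x))^2,
\]
where $x$ is an independent test input. We idealize meta-learning as the choice of the best learner in a class, given the family of tasks and the law of the input sequence.

\subsection{Feedback learners and gradient learners}

A \emph{feedback learner} starts from $\fh_0=0$ and updates by
\begin{equation}\label{eq:fb}
\fh_t=\fh_{t-1}+K(\cdot,x_t)\,\big(y_t-\fh_{t-1}(x_t)\big),
\end{equation}
where $K:\X\times\X\to\R$ is arbitrary.

A \emph{gradient learner} has fixed features $\psi:\X\to\R^p$ and predicts $\fh_t(x)=\psi(x)^T\theta_t$. It starts from $\theta_0=0$ and descends the squared error:
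\begin{equation}\label{eq:gd}
\theta_t=\theta_{t-1}+\eta_t\,\psi(x_t)\big(y_t-\psi(x_t)^T\theta_{t-1}\big).
\end{equation}
Except in Theorem~\ref{thm:hidden} we take $\eta_t=1$. Any constant positive learning rate, or one such rate per synapse, can be absorbed into $\psi$. On a finite input set, gradient learners are then exactly the feedback learners whose kernel $K(x',x)=\psi(x')^T\psi(x)$ is symmetric and positive semidefinite.

\subsection{Every kernel is an FLP network}

In the FLP model \cite{flp} with full feedback strength and zero feedback bias, the prediction error $e$ sets the activity of a neuron with feedback weight $B$ to $\mathrm{ReLU}(Be)$. Hebb's rule then changes each incoming weight by the product of this activity, the presynaptic activity and the synapse's plasticity coefficient.

\begin{proposition}\label{prop:flp}
Let $\X$ be finite, and fix bounds on the lifetime and on the labels. Every feedback learner is realized exactly by an FLP network with one plastic ReLU layer, Hebb's rule, nonnegative plasticity coefficients and a fixed linear readout.
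\end{proposition}

\noindent\textbf{Proof.} See Appendix~\ref{app:untied}.

\section{Results}

\subsection{Gradient learners nearly match least squares on a fixed curriculum}

A \emph{fixed curriculum} is a sequence of distinct inputs $x_1,\dots,x_N$, with the test input uniform on $\X=\{x_1,\dots,x_N\}$. The risk thus weighs the oldest examples as heavily as the newest. If tasks lie in a $d$-dimensional linear space, least squares on all the data has risk $\sigma^2d/N$.

\begin{theorem}\label{thm:main}
For every fixed curriculum and every $d$-dimensional linear space $V$ of functions on $\X$, there are features $\psi:\X\to\R^{2d+1}$ with
\[
\|\psi(x_t)\|\le1\ \text{ for all }t,\qquad \sum_{t=1}^N\|\psi(x_t)\|^2\le 9d,
\]
such that for every $f\in V$ and every $\sigma\ge 0$ the gradient learner satisfies
\[
\E\,\fh_N=f,\qquad \Risk\le 9\,\frac{\sigma^2d}{N}.
\]
Both conclusions persist if training continues, with fresh labels, on any fixed sequence of inputs from $\X$.
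\end{theorem}

\noindent\textbf{Proof.} See Appendix~\ref{app:fixed}.

\medskip
The features depend only on $V$ and on the order. In the absence of noise, one pass fits every task in $V$ exactly, including at the first example.

\subsection{On a fixed curriculum, untied feedback gains at most a constant}

Now let $(f(x_t))_{t\le N}$ be a centered random vector whose covariance has eigenvalues $\lambda_1,\dots,\lambda_N$, and let $\sigma>0$. The least risk of any estimator that is linear in the labels is
\[
\Risk^\star=\frac1N\sum_{i=1}^N\frac{\lambda_i\sigma^2}{\lambda_i+\sigma^2}.
\]
The Kalman recursion for this estimator has the form \eqref{eq:fb}, with $K(\cdot,x_t)$ equal to the gain at step $t$. Since all feedback learners are linear in the labels, $\Risk^\star$ is exactly the risk of the best one. If the prior and the noise are Gaussian, $\Risk^\star$ is the Bayes risk. It then bounds from below the risk of every algorithm, including nonlinear FLP networks of any depth and with any plasticity rule.

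\begin{theorem}\label{thm:prior}
For every fixed curriculum, every centered prior of finite variance and every $\sigma>0$, some gradient learner has risk at most $38\,\Risk^\star$. The statement is false if $38$ is replaced by a number smaller than $3/2$.
\end{theorem}

\noindent\textbf{Proof.} See Appendix~\ref{app:fixed}.

\subsection{Random inputs within ordered sub-tasks cost at most a logarithm at fixed signal-to-noise ratio}

In the continual regression protocol of \cite{oml,flp}, the order of the sub-tasks is fixed and the sub-task index is part of the input. The inputs are otherwise random. Accordingly, let $\mu_1,\dots,\mu_m$ be distributions on disjoint sets. The learner sees $n$ independent inputs from $\mu_1$, then $n$ from $\mu_2$, and so on, so that $N=mn$. It is tested on the mixture $\mu=\frac1m\sum_j\mu_j$. Write $\|g\|_j^2=\E_{\mu_j}g^2$.

\begin{theorem}\label{thm:random}
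Let $V\subset L^2(\mu)$ have dimension $d$. Suppose that $\E_{\mu_j}g^4\le\kappa\|g\|_j^4$ for all $g\in V$ and all $j$, where $\kappa\ge1$, and that $n\ge2\kappa d\log(1+N)$. Then there are features $\psi:\X\to\R^{3d}$ such that, for every $f\in V$ and $\sigma\ge0$, the gradient learner has
\[
\Risk\le 4\,(\sigma^2+3\kappa\tau^2)\,\frac{d\log(1+N)}{N}
\qquad\text{whenever }\max_j\|f\|_j\le\tau .
\]
If the noise is Gaussian and $\tau\ge\sigma>0$, every learning algorithm has risk at least $\sigma^2d/(16N)$ on some such $f$.
\end{theorem}

\noindent\textbf{Proof.} See Appendix~\ref{app:random}.

\medskip
For fixed $\kappa$ and $\tau/\sigma$, gradient descent is thus within a factor $O(\log N)$ of the minimax risk. The denominator is the whole lifetime $N$, not the sub-task length $n$, so the learner pools evidence across sub-tasks. No relation between the distributions $\mu_j$ is assumed.

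\subsection{A hidden starting point makes the advantage unbounded}

Let $\X=\mathbb Z/q\mathbb Z$ and $f(x)=\sqrt2\sin(2\pi x/q+\omega)$, with $\omega$ uniform on $[0,2\pi)$. The first input is uniform on $\X$, after which $x_{t+1}=x_t+1$. The test input is uniform on $\X$. Here we allow the rates $\eta_t\ge0$ in \eqref{eq:gd} to depend on $t$ and on the whole input sequence. We call the learner \emph{stable} if always $\eta_t\|\psi(x_t)\|^2\le2$, meaning that no update increases the loss on its own example.

\begin{theorem}\label{thm:hidden}
Let $N\ge2$ and $q\ge26N^2$. Some feedback learner has risk $\sigma^2/\sin^2(2\pi/q)$, which is zero for noiseless labels. Every stable gradient learner, with any number of features, has risk at least $1/(384N)$. If its learning rate is constant, its risk is at least $1/5$.
\end{theorem}

\noindent\textbf{Proof.} See Appendix~\ref{app:untied}.

\medskip
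This separation concerns extrapolation from a short stretch of data. It uses feedback gains of order $q$ and requires low noise. It shows that Theorem~\ref{thm:prior} does not extend to arbitrary random input sequences.

\section{Analysis}

\subsection{Interference is balanced and then removed}

The proof of Theorem~\ref{thm:main} makes no attempt to keep updates from interfering. On the first $N-d$ examples it arranges that, for every noiseless task in $V$, the prediction errors $r_t$ satisfy
\[
\sum_{s<t}K(x_t,x_s)\,r_s=\sum_{t<s\le N-d}K(x_t,x_s)\,r_s .
\]
Each prediction is moved as much by later examples as by earlier ones. The error left after this phase is then the image of the vector $r$ under a positive semidefinite part of the kernel. Because of this, the last $d$ examples can cancel it exactly.

The main step is to show that the balance can be achieved with a kernel of trace $O(d)$, since the trace controls how much noise the learner absorbs. This is Lemma~\ref{lem:balance}.

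\subsection{Good features for learning differ from good features for fitting}

A readout fitted offline needs only $d$ features to represent $V$. The other features in our constructions are not needed to represent any task. They shape the path taken by the weights, and the example in the introduction shows that they cannot always be omitted. This is reminiscent of the finding in \cite{flp} that the networks which adapt best do not start with the best features for an offline readout.

\section{Discussion}

For regression on a fixed, known curriculum, reciprocity costs only a constant factor, although it can cost an unbounded factor with unsuitable features. A much larger gap in that setting, with Gaussian tasks and noise, would have to come from limits on the features or from the difficulty of finding them. The latter possibility is consistent with the report in \cite{flp} that the gradient-based baseline was hard to meta-optimize. Our bounds do not explain the particular numbers in those experiments, which used deep networks, random inputs and noiseless labels.

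\subsection{Limits of the results}

The features are obtained from fixed-point theorems, and we do not show that meta-training finds them. The guarantees begin at the end of the curriculum, and predictions made earlier may be poor. The lower bounds in Theorems~\ref{thm:prior} and~\ref{thm:hidden} concern gradient descent on a linear readout. They do not apply to arbitrary nonlinear networks.

\subsection{Extensions}

The sharp constant in Theorem~\ref{thm:prior} is unknown. We also do not know whether the term $\kappa\tau^2$ in Theorem~\ref{thm:random}, which comes from sampling the inputs, can be removed. If it cannot, random inputs at low noise would be a second setting in which untied feedback has a large advantage.

\begin{thebibliography}{99}\small
\bibitem{abbe} E. Abbe and C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.
\bibitem{bach} F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{NeurIPS}, 2013.
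\bibitem{bjorck} \AA. Bj\"orck and T. Elfving. Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations. \emph{BIT}, 19, 1979.
\bibitem{bordelon} B. Bordelon and C. Pehlevan. The influence of learning rule on representation dynamics in wide neural networks. \emph{ICLR}, 2023.
\bibitem{evron22} I. Evron, E. Moroshko, R. Ward, N. Srebro and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? \emph{COLT}, 2022.
\bibitem{evron25} I. Evron et al. From continual learning to SGD and back: better rates for continual linear models. arXiv:2504.04579, 2025.
\bibitem{finn} C. Finn and S. Levine. Meta-learning and universality: deep representations and gradient descent can approximate any learning algorithm. \emph{ICLR}, 2018.
\bibitem{gohberg} I. Gohberg and M. Krein. \emph{Theory and Applications of Volterra Operators in Hilbert Space}. AMS, 1970.
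\bibitem{goldfarb} D. Goldfarb and P. Hand. Analysis of catastrophic forgetting for random orthogonal transformation tasks in the overparameterized regime. \emph{AISTATS}, 2023.
\bibitem{oml} K. Javed and M. White. Meta-learning representations for continual learning. \emph{NeurIPS}, 2019.
\bibitem{kakutani} S. Kakutani. A generalization of Brouwer's fixed point theorem. \emph{Duke Math. J.}, 8, 1941.
\bibitem{kalman} R. Kalman. A new approach to linear filtering and prediction problems. \emph{J. Basic Eng.}, 82, 1960.
\bibitem{karpel} G. Karpel et al. Optimal L2 regularization in high-dimensional continual linear regression. arXiv:2601.13844, 2026.
\bibitem{lai} T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.}, 10, 1982.
\bibitem{li} H. Li, J. Wu and V. Braverman. Fixed design analysis of regularization-based continual learning. \emph{CoLLAs}, 2023.
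\bibitem{lillicrap} T. Lillicrap, D. Cownden, D. Tweed and C. Akerman. Random synaptic feedback weights support error backpropagation for deep learning. \emph{Nature Communications}, 7, 2016.
\bibitem{flp} J. Lindsey and A. Litwin-Kumar. Learning to learn with feedback and local plasticity. arXiv:2006.09549, 2020.
\bibitem{orfit} Y. Min, K. Ahn and N. Azizan. One-pass learning via bridging orthogonal gradient descent and recursive least-squares. arXiv:2207.13853, 2022.
\bibitem{nokland} A. N{\o}kland. Direct feedback alignment provides learning in deep neural networks. \emph{NeurIPS}, 2016.
\bibitem{sandler} M. Sandler et al. Meta-learning bidirectional update rules. arXiv:2104.04657, 2021.
\bibitem{sayed} A. Sayed and M. Rupp. Error-energy bounds for adaptive gradient algorithms. \emph{IEEE Trans. Signal Process.}, 44, 1996.
\bibitem{su} J. Su, D. Zou and C. Wu. Improving implicit regularization of SGD with preconditioning for least square problems. arXiv:2403.08585, 2024.
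\bibitem{mepo} G. Sun et al. MePo: meta post-refinement for rehearsal-free general continual learning. arXiv:2602.07940, 2026.
\bibitem{tsybakov} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{zhao} X. Zhao, H. Wang, W. Huang and W. Lin. A statistical theory of regularization-based continual learning. \emph{ICML}, 2024. arXiv:2406.06213.
\end{thebibliography}

\appendix

\section{Appendix: Proofs for Fixed Curricula}\label{app:fixed}

For a square matrix $A$, let $A_<$ be its strictly lower triangular part and $\diag A$ its diagonal part. Define $S(A)_{ts}=\sgn(t-s)A_{ts}$. The map $S$ is self-adjoint for $\langle A,B\rangle=\tr A^TB$. It sends symmetric matrices to antisymmetric ones and conversely, and
\begin{equation}\label{eq:tri}
A+S(A)=\diag A+2A_< .
\end{equation}

We regard a kernel as the matrix $K_{ts}=K(x_t,x_s)$. The errors $r_t=y_t-\fh_{t-1}(x_t)$ in \eqref{eq:fb} satisfy $(I+K_<)r=y$, and the final predictions are $Kr$. The learner therefore maps labels to predictions by
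\begin{equation}\label{eq:M}
M=K(I+K_<)^{-1}.
\end{equation}

\subsection{Balanced kernels of small trace}

\begin{lemma}\label{lem:balance}
For every orthogonal projection $P$ of rank $d\ge1$ on $\R^\ell$ there is a symmetric matrix $H$ with
\[
H\succeq P,\qquad S(H)P=0,\qquad \diag H\preceq I,\qquad \tr H\le4d .
\]
\end{lemma}

\begin{proof}
Consider all triples $(S(H)P,\ \diag H+D,\ \tr H+z)$ with $H\succeq P$ symmetric, $D\succeq0$ diagonal and $z\ge0$. They form a convex set. It is closed, because a bound on $\tr H$ bounds $H$. If the lemma fails, this set omits $(0,I,4d)$. Strict separation then gives a matrix $Y$, a diagonal matrix $\Lambda$, a scalar $\nu$ and an $\varepsilon>0$ such that
\[
\langle Y,S(H)P\rangle+\langle\Lambda,H-I\rangle+\nu(\tr H-4d)\ge\varepsilon\qquad\text{for all }H\succeq P .
\]
Since $D$ and $z$ are unbounded, $\Lambda\succeq0$ and $\nu\ge0$. Increasing $\nu$ by $\varepsilon/(8d)$ lowers the left side by at most $\varepsilon/2$. We may therefore assume $\nu>0$, and rescale so that $\nu=1$.

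Put
\[
A=\tfrac12(YP-PY^T),\qquad B=S(A)+\Lambda+I .
\]
Then $A$ is antisymmetric, $B$ is symmetric, and $\langle Y,S(H)P\rangle=\langle A,S(H)\rangle=\langle S(A),H\rangle$. The separation now says that $\langle B,H\rangle>\tr\Lambda+4d$ for all $H\succeq P$. Hence
\begin{equation}\label{eq:dual}
B\succeq0,\qquad \tr(BP)>\tr\Lambda+4d .
\end{equation}

We derive a contradiction by estimating one trace in two ways. By \eqref{eq:tri}, the matrix $X=B+A$ is lower triangular with diagonal $I+\Lambda$. So it is invertible, and
\begin{equation}\label{eq:upper}
\tr(B+X^{-1})=\sum_{t=1}^\ell\Big(1+\Lambda_{tt}+\frac1{1+\Lambda_{tt}}\Big)\le2\ell+\tr\Lambda .
\end{equation}

For any vector $v$, setting $u=X^{-1}v$ gives $v^TX^{-1}v=u^TX^Tu=u^TBu\ge0$. Let $\mathcal N=\ker P\cap\ker(PY^T)$. This subspace has dimension at least $\ell-2d$, is orthogonal to the range of $P$, and is annihilated by $A$. For a unit vector $v\in\mathcal N$ we have $1=v^TXu=v^TBu$. Since $B\succeq0$,
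\[
v^T(B+X^{-1})v=v^TBv+u^TBu\ge2v^TBu=2 .
\]
Now compute the trace in an orthonormal basis containing bases of the range of $P$ and of $\mathcal N$. The remaining basis vectors contribute nonnegative terms, so
\[
\tr(B+X^{-1})\ge\tr(BP)+2(\ell-2d).
\]
With \eqref{eq:upper} this gives $\tr(BP)\le\tr\Lambda+4d$, contradicting \eqref{eq:dual}.
\end{proof}

\subsection{A kernel that is exact after one pass}

We use Kakutani's theorem \cite{kakutani}: a set-valued map from a nonempty compact convex subset of a Euclidean space to itself has a fixed point, provided that its graph is closed and its values are nonempty and convex.

\begin{lemma}\label{lem:kernel}
For every $F\in\R^{N\times d}$ there is a symmetric $K\succeq0$ with $\diag K\preceq I$, $\tr K\le9d$ and $K(I+K_<)^{-1}F=F$.
\end{lemma}

\begin{proof}
If $N\le9d$, take $K=I$. Otherwise split $F$ into its first $\ell=N-d$ rows $F_1$ and its last $d$ rows $F_2$. The admissible matrices $K$ form a compact set, and the required identity is a closed condition on $(K,F)$. It therefore suffices to treat the dense set of $F$ for which $F_1$ and $F_2$ both have rank $d$. Multiplying $F$ on the right by $F_2^{-1}$, we may assume $F_2=I$. We will find $K$ and $R$ with $(I+K_<)R=F=KR$.

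\emph{Step 1: a fixed point.} Let $\mathcal H$ be the compact convex set of symmetric $\ell\times\ell$ matrices $H\succeq0$ with $\diag H\preceq I$ and $\tr H\le4d$. For $H\in\mathcal H$ put
\[
\Delta=(I+\diag H)^{1/2},\qquad Z=(I+H)^{-1}\Delta F_1 .
\]
The matrix $Z$ always has rank $d$, so the orthogonal projection $P_H$ onto its range is continuous in $H$. The map
\[
H\mapsto\{H'\in\mathcal H:\ H'\succeq P_H,\ S(H')P_H=0\}
\]
has a closed graph and convex values, and these values are nonempty by Lemma~\ref{lem:balance}. Let $H$ be a fixed point. Then $H\succeq P_H$ and $S(H)Z=0$.

\emph{Step 2: the first $\ell$ examples.} Define
\[
K_1=2\Delta^{-1}H\Delta^{-1},\qquad K'=\Delta^{-1}(H-P_H)\Delta^{-1},\qquad R_1=\Delta Z .
\]
The diagonal entries of $K_1$ are $2H_{tt}/(1+H_{tt})\le1$. Also $\tr K_1\le8d$ and $0\preceq K'\preceq K_1$. By \eqref{eq:tri},
\[
I+(K_1)_<=\Delta^{-1}(I+\diag H+2H_<)\Delta^{-1}=\Delta^{-1}\big(I+H+S(H)\big)\Delta^{-1}.
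\]
Using $S(H)Z=0$, $P_HZ=Z$ and $F_1=\Delta^{-1}(I+H)Z$, we get
\begin{equation}\label{eq:phase1}
\big(I+(K_1)_<\big)R_1=F_1,\qquad K_1R_1-F_1=\Delta^{-1}(H-I)Z=K'R_1 .
\end{equation}

\emph{Step 3: the last $d$ examples.} Let $\Gamma=R_1^TK'R_1\succeq0$, and set
\[
R_2=\tfrac12I+\big(\Gamma+\tfrac14I\big)^{1/2},\qquad C=-K'R_1R_2^{-1}.
\]
Then $R_2$ is symmetric, $R_2\succeq I$ and $R_2^2-R_2=\Gamma$. It follows that
\begin{equation}\label{eq:phase2}
CR_2=-K'R_1,\qquad C^TR_1=-R_2^{-1}\Gamma=I-R_2 .
\end{equation}
The matrix $J=(K')^{1/2}R_1R_2^{-1}$ has $J^TJ=I-R_2^{-1}\preceq I$. Hence $CC^T=(K')^{1/2}JJ^T(K')^{1/2}\preceq K'\preceq K_1$. Finally, define
\[
K=\begin{pmatrix}K_1&C\\C^T&I\end{pmatrix},\qquad R=\begin{pmatrix}R_1\\R_2\end{pmatrix}.
\]
The Schur complement $K_1-CC^T$ is positive semidefinite, so $K\succeq0$. Moreover $\diag K\preceq I$ and $\tr K\le9d$. Equations \eqref{eq:phase1} and \eqref{eq:phase2} give $(I+K_<)R=F$ and $KR=F$, block by block.
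\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let the columns of $F$ be a basis of $V$, and take $K$ from Lemma~\ref{lem:kernel}. Write $K$ as the Gram matrix of vectors $\phi_1,\dots,\phi_N\in\R^N$. Run gradient descent with these features on each column of $F$, without noise, and collect the final weights as the columns of $W'$. By the lemma, $\phi_t^TW'$ is the $t$th row of $F$. The differences $E'_t$ between $W'$ and the weights at time $t$ therefore satisfy
\[
E'_0=W',\qquad E'_t=(I-\phi_t\phi_t^T)E'_{t-1},\qquad E'_N=0 .
\]

\emph{Reducing the dimension.} Choose $W\in\R^{(2d+1)\times d}$ whose columns have the same Gram matrix as those of $W'$, and put $E_0=W$. Suppose that the columns of $(W,E_{t-1})$ and of $(W',E'_{t-1})$ have the same Gram matrix. They span at most $2d$ dimensions. So there is $\psi_t\in\R^{2d+1}$ for which $(W,E_{t-1},\psi_t)$ and $(W',E'_{t-1},\phi_t)$ also have the same Gram matrix.

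Set $E_t=(I-\psi_t\psi_t^T)E_{t-1}$. The columns of $E_t$ and $E'_t$ are the same linear combinations of corresponding vectors, so the induction continues. We conclude that $\|\psi_t\|^2=K_{tt}$, that $\psi_t^TW$ is the $t$th row of $F$, and that $E_N=0$. Define $\psi(x_t)=\psi_t$.

\emph{Bias and variance.} For the task $f=Fw$, the error $e_t=Ww-\theta_t$ obeys
\[
e_t=(I-\psi_t\psi_t^T)e_{t-1}-\xi_t\psi_t .
\]
Thus $\E e_N=E_Nw=0$, which gives $\E\fh_N=f$. Since
\[
(I-\psi_t\psi_t^T)^2+\psi_t\psi_t^T=I-(1-\|\psi_t\|^2)\psi_t\psi_t^T\preceq I,
\]
induction gives $\operatorname{Cov}(e_t)\preceq\sigma^2I$. Hence $\Risk\le\frac{\sigma^2}N\sum_t\|\psi_t\|^2\le9\sigma^2d/N$. A further update on any input preserves both $\E e=0$ and $\operatorname{Cov}(e)\preceq\sigma^2I$, which proves the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:prior}}

\emph{Upper bound.} Let $V$ be spanned by the eigenvectors of the prior covariance with $\lambda_i>\sigma^2$. Let $d=\dim V$, and let $T$ be the sum of the other eigenvalues. Then $N\Risk^\star\ge(d\sigma^2+T)/2$.

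Use the features of Theorem~\ref{thm:main}, or $\psi=0$ if $d=0$. The resulting map $M$ from labels to predictions fixes $V$. On tasks in $V$ its risk is $\sigma^2\|M\|_F^2/N$, so $\|M\|_F^2\le9d$.

Let $f_\perp$ be the component of $f$ orthogonal to $V$. The vector of final errors is $M\xi+Mf_\perp-f_\perp$. The covariance of $f_\perp$ has trace $T$ and is at most $\sigma^2I$, so $\E\|Mf_\perp\|^2\le9d\sigma^2$. Independence of the noise, the triangle inequality and Cauchy--Schwarz give
\[
N\Risk\le9d\sigma^2+\big(3\sigma\sqrt d+\sqrt T\big)^2\le9d\sigma^2+10(d\sigma^2+T)\le38\,N\Risk^\star .
\]

\emph{Lower bound.} Take $N=2$, and let $f$ be a centered random constant of variance $\tau^2$. As $\tau\to\infty$, we have $\Risk^\star\to\sigma^2/2$. For a symmetric kernel, \eqref{eq:M} reads
\[
K=\begin{pmatrix}a&b\\b&c\end{pmatrix},\qquad M=\begin{pmatrix}a-b^2&b\\b(1-c)&c\end{pmatrix},
\]
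so $M_{21}=M_{12}(1-M_{22})$. The risk is $\frac12\big(\tau^2\|M\mathbf 1-\mathbf 1\|^2+\sigma^2\|M\|_F^2\big)$.

Along any sequence $\tau\to\infty$ of learners with bounded risk, the matrices $M$ are bounded. Each limit point satisfies the same identity and has row sums $1$. This forces $(1-M_{12})(1-M_{22})=0$, so one row equals $(0,1)$. The other row sums to $1$ and so has squared norm at least $1/2$. The limit inferior of the risk is therefore at least $3\sigma^2/4$. \qed

\section{Appendix: Proof for Random Inputs}\label{app:random}

We prove Theorem~\ref{thm:random}. Let $\chi_j(x)\in\R^{d_j}$, with $d_j\le d$, list an orthonormal basis of the restriction of $V$ to $L^2(\mu_j)$. Choose coordinates $w\in\R^d$ on $V$ such that $f=\chi_j^TF_jw$ on sub-task $j$, with $\sum_jF_j^TF_j=I$. Then $\|F_jw\|=\|f\|_j\le\tau$ and $\|w\|^2\le m\tau^2$. If $d_j=0$, the corresponding matrices below are empty and $\psi=0$ on that sub-task.

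For $h\in[0,1]$ define
\[
k(h)=1-\Big(\frac{1-h}{1+h}\Big)^{1/n},\qquad a(h)=\sqrt{h/k(h)},\qquad a(0)=\sqrt{n/2}.
\]
The function $a$ is continuous and positive. The inequalities $1-u\le n(1-u^{1/n})\le-\log u$ on $[0,1]$ give
\begin{equation}\label{eq:k}
a(h)^2\le n,\qquad n\,k(h)\le\log\frac{1+h}{1-h}.
\end{equation}
We apply these functions to symmetric matrices through their eigenvalues.

\subsection{A fixed point}

Given symmetric $d_j\times d_j$ matrices with $0\preceq H_j\preceq I$, put
\begin{gather*}
Z_j=a(H_j)F_j,\qquad P_j=\tfrac1mI+\sum_{i\le j}Z_i^TZ_i,\qquad Q_j=\tfrac1mI+\sum_{i>j}Z_i^TZ_i,\\
b_j=Z_jP_{j-1}^{-1}Z_j^T,\qquad c_j=Z_jQ_j^{-1}Z_j^T,\qquad s_j=\tfrac14(b_j+c_j).
\end{gather*}
The map $(H_j)_j\mapsto(s_j(I+s_j)^{-1})_j$ is a continuous self-map of a compact convex set. By Brouwer's theorem we may fix matrices with $H_j=s_j(I+s_j)^{-1}$ for all $j$. Then $I-H_j=(I+s_j)^{-1}$ and $I+H_j=(I+2s_j)(I+s_j)^{-1}$.

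For $b,c\succeq0$ we have $\det(I+b+c)\le\det(I+b)\det(I+c)$. Together with \eqref{eq:k}, this gives
\[
n\tr k(H_j)\le\log\det(I+2s_j)\le\log\det(I+b_j)+\log\det(I+c_j)
=\log\frac{\det P_j}{\det P_{j-1}}+\log\frac{\det Q_{j-1}}{\det Q_j}.
\]
The right side telescopes, and $\sum_jZ_j^TZ_j\preceq nI$ by \eqref{eq:k}. Hence
\begin{equation}\label{eq:budget}
n\sum_j\tr k(H_j)\le2d\log(1+N).
\end{equation}

\subsection{The features}

We construct $\Theta_j,E_j\in\R^{3d\times d}$, for $0\le j\le m$, whose sum $W=\Theta_j+E_j$ does not depend on $j$ and which satisfy
\begin{equation}\label{eq:inv}
\Theta_j^T\Theta_j=P_j,\qquad E_j^TE_j=Q_j,\qquad \Theta_j^TE_j=0 .
\end{equation}
Choose any such pair for $j=0$. Given the pair for $j-1$, drop the index $j$ from $H,Z,b,c,s$ and set
\[
U_0=\tfrac12(I-H)ZP_{j-1}^{-1}\Theta_{j-1}^T+\tfrac12(I+H)ZQ_{j-1}^{-1}E_{j-1}^T .
\]
Since $Q_{j-1}=Q_j+Z^TZ$, we have $ZQ_{j-1}^{-1}Z^T=c(I+c)^{-1}$. Using $4s=b+c$,
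\begin{align*}
4(I+s)(H-U_0U_0^T)(I+s)&=c+4s^2-(I+2s)\,c(I+c)^{-1}(I+2s)\\
&=(2s-c)(I+c)^{-1}(2s-c)\succeq0 .
\end{align*}
To check the second equality, write $g=I+c$ and $u=I+2s$. Both sides then equal $g-2u+ug^{-1}u$.

The orthogonal complement of the columns of $\Theta_{j-1}$ and $E_{j-1}$ has dimension $d\ge d_j$. Add to $U_0$ a matrix whose rows lie in this complement and have Gram matrix $H-U_0U_0^T$. The result $U$ satisfies
\[
UU^T=H,\qquad U\Theta_{j-1}=\tfrac12(I-H)Z,\qquad UE_{j-1}=\tfrac12(I+H)Z .
\]
Define $\Theta_j=\Theta_{j-1}+U^TZ$ and $E_j=E_{j-1}-U^TZ$. Then \eqref{eq:inv} holds for $j$, because
\begin{align*}
\Theta_j^T\Theta_j&=P_{j-1}+Z^T(I-H)Z+Z^THZ=P_j,\\
E_j^TE_j&=Q_{j-1}-Z^T(I+H)Z+Z^THZ=Q_j,\\
\Theta_j^TE_j&=-\tfrac12Z^T(I-H)Z+\tfrac12Z^T(I+H)Z-Z^THZ=0 .
\end{align*}

On sub-task $j$, let $\psi(x)=\Psi_j^T\chi_j(x)$ with $\Psi_j=a(H)^{-1}U$. Since $UW=Z$, we have $\Psi_jW=F_j$, and so $f=\psi^TWw$ on every sub-task. The second moment of the features is
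\[
G_j=\E_{\mu_j}\psi\psi^T=\Psi_j^T\Psi_j=k(U^TU),\qquad\text{and}\qquad \Psi_j\Psi_j^T=k(H_j).
\]
Also $U(E_{j-1}+E_j)=Z$, which gives $(I+U^TU)E_j=(I-U^TU)E_{j-1}$. The definitions of $k$ and $\Psi_j$ now yield
\begin{equation}\label{eq:mean}
E_j=(I-G_j)^nE_{j-1},\qquad \Psi_jE_{j-1}=\tfrac12(I+H_j)F_j .
\end{equation}

\subsection{The risk}

On sub-task $j$, every linear combination of the features agrees with an element of $V$. The moment assumption and Cauchy--Schwarz therefore give
\begin{equation}\label{eq:fourth}
\E_{\mu_j}\big[(\psi^Tu)^2\psi\psi^T\big]\preceq\kappa\,\|\Psi_ju\|^2\,G_j\qquad\text{for all }u\in\R^{3d}.
\end{equation}
Sum this over an orthonormal basis. Since $\kappa\tr G_j\le1$ by \eqref{eq:budget} and the assumption on $n$, we obtain
\begin{equation}\label{eq:contract}
\E_{\mu_j}(I-\psi\psi^T)^2\preceq I-G_j .
\end{equation}

Write $\psi_t=\psi(x_t)$, and let $j$ denote the sub-task at step $t$. The error $e_t=Ww-\theta_t$ splits as $\bar e_t+\rho_t+\delta_t$, where
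\begin{align*}
\bar e_0&=E_0w,&\bar e_t&=(I-G_j)\bar e_{t-1},\\
\rho_0&=\Theta_0w,&\rho_t&=(I-\psi_t\psi_t^T)\rho_{t-1},\\
\delta_0&=0,&\delta_t&=(I-\psi_t\psi_t^T)\delta_{t-1}-(\psi_t\psi_t^T-G_j)\bar e_{t-1}-\xi_t\psi_t .
\end{align*}

The first part is deterministic. By \eqref{eq:mean}, $\bar e_N=E_mw$, so $\|\bar e_N\|^2=\|w\|^2/m\le\tau^2$. At the start of sub-task $j$, \eqref{eq:mean} also gives $\|\Psi_j\bar e\|\le\|F_jw\|\le\tau$. This bound persists through the sub-task, because each step multiplies $\Psi_j\bar e$ by the contraction $I-k(H_j)$.

For the second part, $\|\rho_0\|^2=\|w\|^2/m\le\tau^2$. By \eqref{eq:contract}, $\E\rho_t\rho_t^T\preceq\tau^2I$ for all $t$.

The third part has mean zero, and $\delta_{t-1}$ is independent of $(x_t,\xi_t)$. The three terms in its recursion are thus uncorrelated. Put $v=\sigma^2+\kappa\tau^2$. If $\E\delta_{t-1}\delta_{t-1}^T\preceq vI$, then \eqref{eq:fourth} and \eqref{eq:contract} give
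\[
\E\delta_t\delta_t^T\preceq v(I-G_j)+\kappa\tau^2G_j+\sigma^2G_j=vI .
\]

Combining the three bounds,
\[
\E e_Ne_N^T\preceq2\,\E(\bar e_N+\delta_N)(\bar e_N+\delta_N)^T+2\,\E\rho_N\rho_N^T\preceq2(v+2\tau^2)I\preceq2(\sigma^2+3\kappa\tau^2)I .
\]
The risk equals $\frac1m\sum_j\tr(G_j\,\E e_Ne_N^T)$, and \eqref{eq:budget} gives the stated upper bound.

The lower bound is the standard argument of Assouad \cite{tsybakov}. Take an orthonormal basis $g_1,\dots,g_d$ of $V$ in $L^2(\mu)$. Let $f=\gamma\sum_i\epsilon_ig_i$, with independent uniform signs $\epsilon_i$ and $\gamma=\sigma/(2\sqrt N)$. Since $n\ge d$, we have $\|f\|_j^2\le md\gamma^2\le\sigma^2\le\tau^2$.

Flipping one sign changes the law of the data by Kullback--Leibler divergence $N(2\gamma)^2/(2\sigma^2)=1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. Any estimator therefore gets each sign wrong with probability at least $1/4$, at a cost of at least $\gamma^2$. Its average risk is at least $d\gamma^2/4=\sigma^2d/(16N)$. \qed

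\section{Appendix: Proofs for Untied Feedback}\label{app:untied}

\subsection{Proof of Proposition~\ref{prop:flp}}

Let the fixed early layers compute $h_i(x)=1+\mathbf 1[x=i]$ and $g_i(x)=\mathbf 1[x\ne i]$ for each $i\in\X$. The matrix $(h_i(x))_{i,x}$ is invertible and has positive entries. So there are numbers $a_{zi}$ with
\[
\sum_ia_{zi}\,h_i(z)\,h_i(x)=K(z,x)\qquad\text{for all }z,x\in\X .
\]

The plastic layer has one neuron for each triple $(z,s,p)\in\X\times\{\pm1\}^2$, with feedback weight $s$ and readout weight $sp$. Its synapse from $h_i$ starts at zero and has plasticity coefficient $\mathrm{ReLU}(pa_{zi})$. It also has a nonplastic synapse of weight $-\Omega$ from $g_z$.

The errors of \eqref{eq:fb} are bounded on the allowed lifetimes. We can thus take $\Omega$ so large that the neuron stays silent in the forward pass unless the input is $z$. On input $z$ it acts linearly, because its plastic weights stay nonnegative. An error $e$ at input $x$ then changes the output at $z$ by
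\[
\sum_{s,p,i}sp\;\mathrm{ReLU}(pa_{zi})\,\mathrm{ReLU}(se)\,h_i(x)h_i(z)=K(z,x)\,e ,
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:hidden}}

\emph{The feedback learner.} Take
\[
K(x',x)=\frac{\sin(2\pi(x'-x+1)/q)}{\sin(2\pi/q)} .
\]
As a function of $x'$, this is a sinusoid equal to $1$ at $x$ and to $0$ at $x-1$. Each update therefore fits the current label and preserves the previous one, as in a deadbeat observer from control theory. So $\fh_N$ is the unique sinusoid of period $q$ through the last two examples. Its error is a combination of $\xi_{N-1}$ and $\xi_N$, each multiplied by a sinusoid of amplitude $1/\sin(2\pi/q)$. The risk is $\sigma^2/\sin^2(2\pi/q)$.

\emph{Gradient learners.} Condition on $x_1=s$. The task is a combination of $\cos(2\pi(x-s)/q)$ and $g_s(x)=\sin(2\pi(x-s)/q)$, with centered, uncorrelated coefficients of variance one. The learner is linear in the labels. Writing $\hat g_s$ for its output on the noiseless task $g_s$, we get
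\[
\Risk\ge\frac1{q^2}\sum_{s,x}\big(\hat g_s(x)-g_s(x)\big)^2 .
\]
The labels of $g_s$ are small: $\sum_t|g_s(x_t)|\le\pi N^2/q<1/8$. Stability gives $\|I-\eta_t\psi(x_t)\psi(x_t)^T\|\le1$, and hence
\begin{equation}\label{eq:small}
|\hat g_s(x)|\le\|\psi(x)\|\sum_t\eta_t\,\|\psi(x_t)\|\,|g_s(x_t)| .
\end{equation}

If the learning rate is a constant $\eta$, then $\eta\|\psi(x)\|^2\le2$ for every $x$, since every input can occur. So $|\hat g_s|\le1/4$ everywhere. As $g_s$ has mean square $1/2$, we obtain $\Risk\ge(1/\sqrt2-1/4)^2>1/5$.

For general rates, let $\rho(s)$ be the minimum of $\|\psi\|$ on $\{s,\dots,s+N-1\}$, and let $\rho^\star$ be a median of these $q$ numbers. The set $\mathcal B=\{x:\|\psi(x)\|\le\rho^\star\}$ meets at least $q/2$ of these windows, so $|\mathcal B|\ge q/(2N)$. If $x\in\mathcal B$ and $\rho(s)\ge\rho^\star$, then \eqref{eq:small} and stability give $|\hat g_s(x)|\le1/4$.

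Fix $x\in\mathcal B$. At least $q/2$ starting points have $\rho(s)\ge\rho^\star$, and at most $q/3+2$ have $|g_s(x)|<1/2$. So at least $q/6-2\ge q/12$ starting points produce an error of at least $1/4$ at $x$. Therefore
\[
\Risk\ge\frac1{2N}\cdot\frac1{12}\cdot\frac1{16}=\frac1{384N},
\]
which completes the proof. \qed

\end{document}
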